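# Density Level Set Estimation on Surfaces with DBSCAN for Every minPts

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze DBSCAN on two-dimensional data with an arbitrary minPts $=k$, including the constant values used in practice. Suppose that the level set $\{f\ge\lambda\}$ has boundary regularity $\beta$, and write $\rho_\alpha=(k^{1-\alpha}n^{\alpha})^{-1/(2\beta+2\alpha)}$. The known Hausdorff guarantee for DBSCAN is $\widetilde O(\rho_0)$, which is vacuous for constant $k$. The minimax rate is $\rho_1$. We show that the true error lies strictly in between. In the plane, we prove upper and lower bounds which match up to logarithmic factors and are expressed through the critical window of a percolation model. They lie between $\rho_{1-a}$ and $\widetilde O(\rho_a)$ for an absolute constant $a>0$. Thus DBSCAN converges at a polynomial rate for every fixed $k$. However, no choice of radius makes it minimax optimal unless $k\ge n^{\beta/(\beta+1)-o(1)}$. Polynomial rates also hold on unknown surfaces in $\mathbb R^D$ and for the whole cluster tree.

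## 1. Introduction

DBSCAN (Ester et al., 1996) was designed for spatial data. It calls a sample point a *core-point* if the ball of radius $\varepsilon$ around it holds at least minPts $=k$ samples, and it links core-points that are within $\varepsilon$ of each other. Its authors recommended $k=4$ for all two-dimensional data, and small constants remain the usual choice.

The statistical theory concerns a very different regime. Jiang (2017) proved that DBSCAN recovers the connected components of a density level set with Hausdorff error $\widetilde O(k^{-1/(2\beta)})$, provided that $k\gtrsim\log^2 n$. In the plane, taking $k$ of order
$$k_*:=n^{\beta/(\beta+1)}$$
then gives the minimax rate $n^{-1/(2\beta+2)}$ up to logarithms (Tsybakov, 1997; Singh et al., 2009). The analyses of Chaudhuri & Dasgupta (2010), Sriperumbudur & Steinwart (2012), Balakrishnan et al. (2013) and Wang et al. (2019) also let $k$ grow. All of them rely on the neighbor count being an accurate density estimate. When $k=4$ it is not, and a constant fraction of the points falls on the wrong side of the threshold.

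This leaves two questions. How accurate is DBSCAN as it is actually run? And is the large $k$ of the theory needed by the algorithm, or only by the proofs?

We answer both in dimension two. Define
$$\rho_\alpha:=(k^{1-\alpha}n^\alpha)^{-\frac1{2\beta+2\alpha}}=n^{-\frac1{2\beta+2}}\,(k_*/k)^{\frac{1-\alpha}{2\beta+2\alpha}},\qquad 0\le\alpha\le1.$$
Here $\rho_0$ is the known guarantee and $\rho_1$ is the minimax rate. We identify a quantity $r_{n,k}$ which is the error of DBSCAN at its best radius, up to a factor $\log^2n$, and we prove that
$$\rho_{1-a}\lesssim r_{n,k}\le\widetilde O(\rho_a)\qquad(1\le k\le k_*).$$
So DBSCAN with $k=4$ converges polynomially fast, although the density estimate inside it is inconsistent. The known guarantee is loose by a power of $k_*/k$. On the other hand, DBSCAN loses a power of $k_*/k$ against the minimax rate, even if an oracle picks the radius and the cluster after seeing the data.

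The reason is that a large cluster responds to whether the core-points *percolate*, and this depends on the density much more sharply than any single count does. Hartigan (1981) and Penrose (1995) used percolation to study the large clusters of single linkage, which is the case $k\le2$. Their consistency results are the closest precedent for ours and give no rates. Arias-Castro & Grimmett (2013) use percolation for detection on lattices. The geometric picture is that of gradient percolation (Sapoval et al., 1985), which Nolin (2008) analyzed on the triangular lattice.

We use several established tools. Crossing estimates come from Köhler-Schindler & Tassion (2023), and inequalities for exploration algorithms from O'Donnell et al. (2005) and Schramm & Steif (2010). Related arguments have been applied to other continuum models (Ahlberg et al., 2018; Duminil-Copin et al., 2019; Muirhead & Vanneuville, 2020). Our lower bound on the critical window follows the idea of Chayes et al. (1986), in the form sharpened by exploration (Dewan & Muirhead, 2023). The additional difficulty here is that the estimates must have the right dependence on $k$, which may be a power of $n$. We obtain it by showing that a very small increase in density compensates for resampling a much larger fraction of the data. We combine this with noise sensitivity, in the spirit of the work of Garban & Vanneuville (2020) on Gaussian fields.

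Our results have two limitations. They require intrinsic dimension two, although the ambient dimension is arbitrary. Also, we do not determine the exact exponent in $r_{n,k}$.

## 2. Overview

- Section 3 describes the percolation model behind DBSCAN, its critical value $\mu_k$, and its critical window $w_k$.
- Section 4 bounds $w_k$ on both sides, uniformly in $k$ (Theorem 1), and derives the bounds on $r_{n,k}$ (Corollary 1).
- Section 5 transfers the planar estimates to samples from an unknown surface.
- Section 6 gives the Hausdorff rate for every $k$ (Theorem 2).
- Section 7 removes false clusters, which yields a bijection with the true components (Theorem 3).
- Section 8 treats all levels at once (Theorem 4).
- Section 9 proves the matching lower bound in the plane (Theorem 5).

The lemmas are proved in the appendix. In Sections 3 and 4, the constants hidden by $\lesssim$ and $O(\cdot)$ are absolute, except that in Corollary 1 they depend on $\beta$. Afterwards they may depend on the distribution and on other fixed parameters. They never depend on $n$ or $k$, and $n$ is assumed to exceed such a constant.

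## 3. The connection to continuum percolation

**Definition 1.** Let $X$ be a locally finite set. A point $x\in X$ is a core-point if $|X\cap B(x,\varepsilon)|\ge k$, where $B$ denotes a closed Euclidean ball. The graph $G(k,\varepsilon)$ has the core-points as vertices and joins those at distance at most $\varepsilon$. When $X\subset\mathbb R^2$, the *occupied set* is
$$O_\varepsilon(X):=\bigcup_{x\text{ core-point}}B(x,\varepsilon/2).$$
Its complement is the *vacant set*.

By Lemma 2 of Jiang (2017), the DBSCAN clusters $\widehat C$ correspond one-to-one to the components $K$ of $G(k,\varepsilon)$, with
$$K\subseteq\widehat C\subseteq\bigcup_{x\in K}B(x,\varepsilon).\tag{1}$$
In the plane these also correspond to the components of $O_\varepsilon(X)$. The occupied set increases with $X$ and with $\varepsilon$.

A Poisson process *with parameter* $\mu$ will mean a planar Poisson process $\omega$ of intensity $\mu/\pi$. Write $O(\omega)=O_1(\omega)$. The law of this set is invariant under isometries. It is positively associated by the Harris–FKG inequality, and its restrictions to sets more than $3$ apart are independent. We refer to Last & Penrose (2017) for standard facts on Poisson processes.

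**Definition 2.** A *crossing* of a rectangle is a path inside it that joins its two short sides. Let $H_\mu(L)$ and $H^*_\mu(L)$ be the probabilities that a $3L\times L$ rectangle has an occupied crossing and a vacant crossing, respectively. The annulus $\mathbb A(p,q)=[-q,q]^2\setminus(-p,p)^2$ is a union of four $2q\times(q-p)$ rectangles. A *frame* is a union of crossings of these four rectangles.

A frame is connected, and it meets every path from the inside of the annulus to the outside. Fix $u_0=1/250$.

**Lemma 1 (Crossings).** *There is an absolute constant $c_0\in(0,u_0]$ such that the following hold for all $k$, $\mu$ and $L\ge4$. They also hold with occupied and vacant exchanged.*

*(a) $H_\mu(L)+H_\mu^*(L)\le1$. If $H_\mu(L)\le1-u_0$, then $H^*_\mu(L)\ge c_0$.*

*(b) If $H_\mu(L)\ge1-u_0$ and $R=3^jL$, then for each integer $m\ge2$, an $mR\times R$ rectangle has an occupied crossing with probability at least $1-\frac m{81}e^{-2^j}$.*

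**Lemma 2 (Critical value).** *Let $\mu_k:=\inf\{\mu: H_\mu(L)>1-u_0\text{ for some }L\ge4\}$. Then $\mu_k\asymp k$, and both $H_{\mu_k}(L)$ and $H^*_{\mu_k}(L)$ lie in $[c_0,1-u_0]$ for all $L\ge4$.*

The number $\mu_k$ depends on $k$ alone. It replaces $k$ in the usual conversion between radius and density level.

**Definition 3 (Critical window).**
$$w_k(L):=\inf\big\{v\ge0:\ H_{\mu_ke^{v}}(L)\ge1-u_0\ \text{ and }\ H^*_{\mu_ke^{-v}}(L)\ge1-u_0\big\}.$$

This is the relative change of density that DBSCAN detects over a distance of $L$ radii. Crossing probabilities are continuous in $\mu$, so the infimum is attained.

## 4. The Critical Window

### 4.1. Basic Supporting Bounds

Let $F$ be the indicator that $[0,3L]\times[0,L]$ has an occupied crossing. Tile the plane by unit squares, called cells.

**Lemma 3 (Exploration).** *There is an absolute constant $b\in(0,1)$ with the following property. For all $k$, $\mu$ and $L\ge4$, some randomized algorithm computes $F$ by revealing cells one at a time, and it reveals any given cell with probability $O(L^{-b})$.*

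**Lemma 4.** *For all $k$, $\mu$ and $L\ge4$, writing $H=H_\mu(L)$,*
$$L^bH(1-H)\ \lesssim\ \mu\,\partial_\mu H\ \lesssim\ \sqrt\mu\,L^{1-b/2}.\tag{2}$$
*If $\omega_0$ is obtained from $\omega$ by deleting each point independently with probability $s\in(0,1)$, then*
$$\operatorname{Var}\big(\mathbb E[F\mid\omega_0]\big)\lesssim L^{-b}s^{-2}.\tag{3}$$

The left side of (2) does not improve with $k$. The next lemma recovers the missing factor $\sqrt k$. It shows that resampling a fraction $s$ of the points is compensated by a relative increase in density of only about $\sqrt{s/k}$.

**Lemma 5 (Domination).** *There are absolute constants $c_1,L_0$ such that the following holds. Let $L\ge L_0$ and $k\ge L^b$, and put*
$$s=L^{-b/3},\qquad\gamma=c_1\sqrt{s\log k/k}.$$
*Then $\gamma\le s\le1/2$. Let $\omega_0,\zeta_-,\zeta,\zeta_+$ be independent Poisson processes with parameters $(1-s)\mu_k$, $(s-\gamma)\mu_k$, $s\mu_k$ and $(s+\gamma)\mu_k$. With probability at least $1-1/k$, inside $[0,3L]\times[0,L]$ we have*
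$$O(\omega_0\cup\zeta_-)\subseteq O(\omega_0\cup\zeta)\subseteq O(\omega_0\cup\zeta_+).$$

### 4.2. Width of the Window

**Theorem 1.** *There are absolute constants $a\in(0,1/2)$ and $L_0\ge4$ such that, for all $k\ge1$ and $L\ge L_0$,*
$$\frac{L^{-(1-a)}}{\sqrt k}\ \lesssim\ w_k(L)\ \lesssim\ \sqrt{\frac{\log(2k)}k}\;L^{-a}.$$

*Proof.* Take $a=b/6$ and write $w=w_k(L)$.

We begin with the lower bound, for which we may assume $w\le1$. By Lemma 1(a), $H_\mu(L)$ rises from at most $u_0$ to at least $1-u_0$ as $\mu$ goes from $\mu_ke^{-w}$ to $\mu_ke^{w}$. On this interval $\mu\lesssim k$. The right side of (2) therefore gives $1\lesssim w\sqrt k\,L^{1-b/2}$, which suffices.

For the upper bound, Lemma 1(a) shows that $w\le v$ whenever
$$H_{\mu_ke^v}(L)\ge1-u_0\qquad\text{and}\qquad H_{\mu_ke^{-v}}(L)<c_0.\tag{4}$$

Suppose first that $k\le L^b$. By (2), the derivative of $\log\frac H{1-H}$ with respect to $\log\mu$ is $\gtrsim L^b$. By Lemma 2 this function is bounded at $\mu_k$. Hence (4) holds for some $v\lesssim L^{-b}\le k^{-1/2}L^{-b/2}$.

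Now suppose that $k>L^b$, and take the processes of Lemma 5. Let $q_-,q,q_+$ be the conditional probabilities of an occupied crossing given $\omega_0$, for $\omega_0\cup\zeta_-$, $\omega_0\cup\zeta$ and $\omega_0\cup\zeta_+$ respectively. The three configurations are conditionally independent, so Lemma 5 gives
$$\mathbb E[q(1-q_+)]\le1/k,\qquad\mathbb E[q_-(1-q)]\le1/k.$$
We have $\mathbb Eq\in[c_0,1-c_0]$ by Lemma 2, and $\operatorname{Var}q\lesssim L^{-b/3}$ by (3). So $q\in[c_0/2,1-c_0/2]$ outside an event of probability $O(L^{-b/3})$. It follows that
$$\max\{\mathbb E(1-q_+),\ \mathbb Eq_-\}\le\frac2{c_0k}+O(L^{-b/3})<c_0,$$
after increasing $L_0$ if necessary. Here $\mathbb Eq_\pm=H_{(1\pm\gamma)\mu_k}(L)$. Thus (4) holds with $v=2\gamma=2c_1\sqrt{\log k/k}\,L^{-b/6}$. ∎

The radius of DBSCAN will be of order $\sqrt{k/n}$. Working at a scale of $L$ radii costs $L\sqrt{k/n}$ in position and $w_k(L)$ in density. This suggests the following definition.

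**Definition 4.** $\displaystyle r_{n,k}=r_{n,k}(\beta):=\inf_{L\ge L_0}\big\{L\sqrt{k/n}+w_k(L)^{1/\beta}\big\}.$

**Corollary 1.** *For $1\le k\le k_*$,*
$$n^{-1/(2\beta+2)}\le\rho_{1-a}\lesssim r_{n,k}\lesssim\rho_a\,(\log n)^{1/(2\beta)}.$$

*Proof.* Let $L_\alpha=\rho_\alpha\sqrt{n/k}=(k_*/k)^{(\beta+1)/(2\beta+2\alpha)}\ge1$. Then $k^{-1/2}L_\alpha^{-\alpha}=\rho_\alpha^\beta$. For the upper bound, take $L=L_0L_a$ in Definition 4 and apply Theorem 1. For the lower bound, the first term in Definition 4 is at least $\rho_{1-a}$ when $L\ge L_{1-a}$, and otherwise the second is $\gtrsim\rho_{1-a}$. ∎

## 5. Manifold Setting

### 5.1. Setup

The sample $X$ consists of $n$ independent draws from a density $f$ with respect to area on $M$.

**Assumption 1.** Either $M$ is a smooth compact surface without boundary in $\mathbb R^D$, with reach $\tau>0$, or $M=\mathbb R^2$ and $\tau=\infty$. The density $f$ is continuous and has compact support.

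Write $A^{\oplus r}=\{x\in M:d(x,A)\le r\}$. We use two standard consequences of positive reach (Federer, 1959; Niyogi et al., 2008).

First, $B(z,r)\cap M$ is connected for $z\in M$ and $r<\tau$. Hence $A^{\oplus r}$ is connected whenever $A$ is.

Second, there is an absolute constant $c_2$ such that the following holds if $h:=c_2\ell^2/\tau^2\le0.01$. The projection $P$ onto the tangent plane at $z$ maps $B(z,30\ell)\cap M$ onto a set containing the disc of radius $25\ell$ around $z$, and
$$|Px-Py|\le|x-y|\le(1+h)|Px-Py|\qquad\text{for }x,y\in B(z,30\ell)\cap M.\tag{5}$$

### 5.2. Local Behavior of DBSCAN

The density level that corresponds to the radius $\varepsilon$ is
$$\lambda_\varepsilon:=\frac{\mu_k}{n\pi\varepsilon^2}.$$
Put $\xi_n=4\sqrt{\log n/n}$.

**Lemma 6.** *Let $L\ge L_0$, let $j$ be the least integer with $2^j\ge5\log n$, and put $\ell=3^jL\varepsilon$. Suppose that $h\le0.01$ and $\eta\ge w_k(L)+2\xi_n+5h$. For each $z\in M$, the following hold with probability at least $1-2n^{-5}$.*

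*(a) If $f\le e^{-\eta}\lambda_\varepsilon$ on $B(z,30\ell)\cap M$, then every component of $G(k,\varepsilon)$ that meets $B(z,3\ell)$ lies in $B(z,9\ell)$.*

*(b) If $f\ge e^{\eta}\lambda_\varepsilon$ on $B(z,30\ell)\cap M$, then exactly one component meets $B(z,3\ell)$ and leaves $B(z,9\ell)$. This component meets $B(z,2\ell)$ and leaves $B(z,15\ell)$.*

## 6. Consistency and Rates

### 6.1. Level-Set Conditions

Fix $\lambda>0$. Let $\Lambda=\{f\ge\lambda\}$, and let $\mathcal C_\lambda$ be the set of its connected components.

**Assumption 2.** $\mathcal C_\lambda$ is finite and nonempty. There are $\check C_\beta,\hat C_\beta,\beta,r_c>0$ such that, for all $x\in M\setminus\Lambda$,
$$\check C_\beta\min\{d(x,\Lambda),r_c\}^\beta\le\lambda-f(x)\le\hat C_\beta\,d(x,\Lambda)^\beta.$$

This is the $\beta$-regularity condition of Jiang (2017), written globally. It allows a component to be a curve or a single point.

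### 6.2. Parameter Settings

Let $\beta'=\beta$ if $M=\mathbb R^2$, and $\beta'=\min\{\beta,2\}$ otherwise. Take any $1\le k\le n^{\beta'/(\beta'+1)}$ and any resolution $t$ with
$$r_{n,k}(\beta')\log^2n\le t\le t_0.$$
Here $t_0$ is a sufficiently small constant, and Corollary 1 shows that such a $t$ exists. Put $\eta=t^{\beta'}$. For a constant $\kappa>0$, define
$$\varepsilon_\kappa:=\left(\frac{\mu_k}{n\pi\lambda e^{-\kappa\eta}}\right)^{1/2}.$$

### 6.3. Separation and Connectedness

The next lemma does not use Assumption 2. Call a component of $G(k,\varepsilon)$ *large* if its diameter is at least $t$.

**Lemma 7.** *Fix a constant $\lambda_0>0$, and let $\varepsilon$ satisfy $\lambda_0/2\le\lambda_\varepsilon\le2\|f\|_\infty$. Then $\varepsilon\le t$, and the following hold with probability at least $1-n^{-3}$.*

*(Separation) Every vertex of a large component is within $t$ of a point where $f>e^{-\eta}\lambda_\varepsilon$.*

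*(Connectedness) For every nonempty connected $A\subseteq M$ with $f\ge e^\eta\lambda_\varepsilon$ on $A^{\oplus3t}$, there is a large component $K_A$ that comes within $t$ of each point of $A$. No other large component meets $A$.*

### 6.4. Hausdorff Error

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\kappa$ be a sufficiently large constant. With probability at least $1-n^{-3}$, for each $C\in\mathcal C_\lambda$, DBSCAN$(k,\varepsilon_\kappa)$ returns a cluster $\widehat C$ with*
$$d_{\rm Haus}(C,\widehat C)\lesssim t^{\beta'/\beta}.$$

*Proof.* Work on the event of Lemma 7 with $\varepsilon=\varepsilon_\kappa$, so that $\lambda_\varepsilon=\lambda e^{-\kappa\eta}$. For $\kappa$ large and $t_0$ small, on $C^{\oplus3t}$ we have
$$f\ge\lambda-\hat C_\beta(3t)^\beta\ge e^\eta\lambda_\varepsilon.$$
So a large component $K_C$ comes within $t$ of every point of $C$.

Now let $K$ be any large component. Each of its vertices is within $t$ of a point where $\lambda-f<\lambda(\kappa+1)\eta$. By Assumption 2, $K\subseteq\Lambda^{\oplus\bar r}$, where
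$$\bar r:=t+\big(\lambda(\kappa+1)\eta/\check C_\beta\big)^{1/\beta}\lesssim t^{\beta'/\beta}.$$
For small $t_0$, distinct members of $\mathcal C_\lambda$ are more than $3\bar r$ apart, while edges have length at most $\varepsilon\le\bar r$. Hence
$$\text{every large component lies in }C^{\oplus\bar r}\text{ for exactly one }C\in\mathcal C_\lambda.\tag{6}$$
In particular, $K_C\subseteq C^{\oplus\bar r}$. By (1), the cluster containing $K_C$ is within Hausdorff distance $\bar r+\varepsilon$ of $C$. ∎

**Remark 1.** In the plane, and on surfaces when $\beta\le2$, the smallest allowed $t$ gives error $O(r_{n,k}\log^2n)=\widetilde O(\rho_a)$. For fixed $k$ this is $\widetilde O(n^{-a/(2\beta+2a)})$. On surfaces with $\beta>2$ and fixed $k$, the error is $\widetilde O(n^{-a/(\beta(2+a))})$.

## 7. Removal of False Clusters

For small $k$, DBSCAN also returns many tiny clusters. We discard these and then apply the merging step introduced by Jiang (2017).

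> **Algorithm 1.**
> 1. Run DBSCAN$(k,\varepsilon_\kappa)$. Discard each cluster whose set of core-points has diameter less than $t$.
> 2. Run DBSCAN$(k,\varepsilon_{\tilde\kappa})$, where $\tilde\kappa>\kappa$.
> 3. Merge the remaining clusters of step 1 whose core-points lie in the same cluster of step 2, and return the result.

**Theorem 3.** *In the setting of Theorem 2, let $\tilde\kappa$ be a sufficiently large constant. With probability at least $1-2n^{-3}$, the clusters returned by Algorithm 1 are in bijection with $\mathcal C_\lambda$, and corresponding sets are at Hausdorff distance $O(t^{\beta'/\beta})$.*

*Proof.* Apply Lemma 7 at both radii. For $C\in\mathcal C_\lambda$, the set $A=C^{\oplus\bar r}$ is connected. On $A^{\oplus3t}$ we have $f\ge\lambda-\hat C_\beta(\bar r+3t)^\beta=\lambda-O(\eta)$. So for large $\tilde\kappa$, connectedness applies to $A$ in the second run and gives a component $\widetilde K_C$.

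Every large component of the first run that lies in $A$ is contained in a large component of the second run that meets $A$. That component must be $\widetilde K_C$. By (6) for the second run, the components $\widetilde K_C$ are distinct for distinct $C$.

Thus step 3 merges exactly those clusters whose core-points lie in the same $C^{\oplus\bar r}$. The merged set contains $K_C$ and lies in $C^{\oplus2\bar r}$. ∎

## 8. Cluster Tree Estimation

Letting $\varepsilon$ vary gives the hierarchy computed by HDBSCAN (Campello et al., 2015). Following Eldridge et al. (2015), we compare hierarchies through their merge heights. For $x,y\in M$, let
$$m(x,y)=\sup\{\lambda: x,y\text{ lie in one component of }\{f\ge\lambda\}\},$$
$$\widehat m(x,y)=\sup\{\lambda_\varepsilon:\text{a large component of }G(k,\varepsilon)\text{ meets }B(x,t)\text{ and }B(y,t)\},$$
with $\sup\emptyset=0$. The constant $\mu_k$ only labels the levels, so it is not needed to compute the tree.

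**Theorem 4.** *Suppose that Assumption 1 holds and that $f$ is $\beta$-Hölder with $\beta\le1$. Take $k$ and $t$ as in Section 6.2, and fix $0<\lambda_0\le\|f\|_\infty$. With probability at least $1-1/n$,*
$$\sup_{x,y\in M}\big|\max\{\widehat m(x,y),\lambda_0\}-\max\{m(x,y),\lambda_0\}\big|\lesssim t^\beta.$$

*Proof.* Choose a grid of $O(t^{-\beta})=O(n)$ levels in $[\lambda_0/2,2\|f\|_\infty]$ that includes the endpoints and has spacing at most $t^\beta$. Apply Lemma 7 at every level of the grid.

Suppose that $m(x,y)>\lambda\ge\lambda_0$. Let $A$ be the component of $\{f\ge\lambda\}$ containing $x$ and $y$. On $A^{\oplus3t}$ we have $f\ge\lambda-O(t^\beta)$. So connectedness applies at a grid level $\lambda-O(t^\beta)$, and $\widehat m(x,y)\ge\lambda-O(t^\beta)$.

Suppose that $\widehat m(x,y)>\lambda\ge\lambda_0$, and let $\lambda_\varepsilon$ be the largest grid level not exceeding $\lambda$. By monotonicity in $\varepsilon$, a large component $K$ of $G(k,\varepsilon)$ meets both balls. Separation shows that $\lambda_\varepsilon$ is not the top of the grid, so $\lambda_\varepsilon\ge\lambda-t^\beta$. It also gives $f\ge\lambda-O(t^\beta)$ on $K^{\oplus t}$. This set contains $x$ and $y$, and it is connected because $\varepsilon\le t$. Hence $m(x,y)\ge\lambda-O(t^\beta)$. ∎

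## 9. Lower Bound

We now show that Theorem 2 is sharp in the plane, up to the factor $\log^2n$. The bound holds for each individual density satisfying the conditions below, and for all radii at once.

**Theorem 5.** *Let $M=\mathbb R^2$, and let $C\in\mathcal C_\lambda$ be the closure of a bounded domain with $C^1$ boundary. Suppose that $|f(x)-\lambda|\le\hat C_\beta\,d(x,\partial C)^\beta$ in a neighborhood of $\partial C$. There is a constant $c>0$ such that, if $1\le k\le ck_*$, the following holds with probability at least $1-1/n$. For every $\varepsilon>0$ and every cluster $\widehat C$ of DBSCAN$(k,\varepsilon)$,*
$$d_{\rm Haus}(C,\widehat C)\ \ge\ c\,r_{n,k}\ \gtrsim\ n^{-\frac1{2\beta+2}}\,(k_*/k)^{\frac a{2\beta+2-2a}}.$$

*Proof.* We find one radius at which DBSCAN is too generous near one boundary point and too strict near another. Monotonicity in $\varepsilon$ then rules out every radius.

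*Choice of radius.* Write $r=r_{n,k}$. By Corollary 1, $r$ is at most a fixed negative power of $n$, and $r^\beta/\xi_n\to\infty$. Let $L=\theta r\sqrt{n/k}$, where $\theta\le1/2$ is a small constant. Corollary 1 also shows that, once $\theta$ is fixed, we can make $L$ exceed any given constant by taking $c$ small. In particular $L\ge L_0$, so Definition 4 gives
$$w_k(L)\ge(r/2)^\beta=:2v.$$

Since $v<w_k(L)$, one of the two conditions in Definition 3 fails at $v$. By Lemmas 1(a) and 2 and monotonicity, both $H_\mu(L)$ and $H_\mu^*(L)$ are then at least $c_0$ throughout one of the intervals $[\mu_k,\mu_ke^v]$ and $[\mu_ke^{-v},\mu_k]$. Write this interval as $[\mu^\circ e^{-v/2},\mu^\circ e^{v/2}]$, and set
$$\varepsilon^\circ=\big(\mu^\circ/(n\pi\lambda)\big)^{1/2},\qquad\ell=L\varepsilon^\circ\asymp\theta r.$$
Choose $\theta$ so small that $|f-\lambda|\le\lambda v/8$ within distance $3\ell$ of $\partial C$. For large $n$ we also have $\xi_n\le v/8$.

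*Two frames.* Extend $X$ to an infinite i.i.d. sequence. Let $X^\pm$ consist of its first $N_\pm$ terms, where $N_\pm$ is an independent Poisson variable of mean $n(1\pm\xi_n)$. These are Poisson processes, and
$$\mathbb P(X^-\subseteq X\subseteq X^+)\ge1-n^{-5}.\tag{7}$$

Let $z\in\partial C$. On $B(z,3\ell)$, in units of $\varepsilon^\circ$, the process $X^-$ dominates a Poisson process with parameter $\mu^\circ e^{-v/2}$. Likewise, $X^+$ is dominated by one with parameter $\mu^\circ e^{v/2}$. By the Harris–FKG inequality, the annulus $z+\mathbb A(\ell/2,3\ell/2)$ contains a frame inside $O_{\varepsilon^\circ}(X^-)$ with probability at least $c_0^4$. It contains a frame disjoint from $O_{\varepsilon^\circ}(X^+)$ with probability at least $c_0^4$ as well.

There are $\gtrsim1/\ell$ points of $\partial C$ whose balls $B(z,3\ell)$ are disjoint, and each kind of event is independent across these points. Thus, with probability $1-O(n^{-5})$, there is an occupied frame for $O_{\varepsilon^\circ}(X)$ around some $z_1\in\partial C$, and a vacant frame around some $z_2\in\partial C$.

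Put $s=\ell/10$. A ball of radius $s$ centered within $s$ of $\partial C$ has expected sample count $\gtrsim kL^2=\theta^2nr^2$. This count is at least $3k$ when $c$ is small, and it is at least a fixed positive power of $n$. By Chernoff's bound, with probability $1-O(n^{-5})$, every sample point within $s$ of $\partial C$ is a core-point for all $\varepsilon\ge s$.

*Every radius fails.* Work on these events, and suppose that $d_{\rm Haus}(C,\widehat C)<s$ for some $\varepsilon$ and some cluster $\widehat C$. Let $K$ be its set of core-points. Then $K$ comes within $2s$ of every point of $\partial C$. This follows from (1) if $\varepsilon\le s$, and from the previous paragraph otherwise. So the component $U=\bigcup_{x\in K}B(x,\varepsilon/2)$ of $O_\varepsilon(X)$ has points inside and outside each of the two annuli, and it meets both frames.

If $\varepsilon\le\varepsilon^\circ$, then $U\subseteq O_{\varepsilon^\circ}(X)$, so $U$ cannot meet the vacant frame. This is a contradiction.

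If $\varepsilon\ge\varepsilon^\circ$, then the occupied frame lies in $O_\varepsilon(X)$, and hence in $U$. The frame meets the outward normal ray from $z_1$ at a point $p$ with $\ell/2\le|p-z_1|\le3\ell$. Since $\partial C$ is $C^1$, we have $d(p,C)\ge0.4\ell$ for large $n$. Some core-point at radius $\varepsilon^\circ$ lies within $\varepsilon^\circ/2\le\ell/8$ of $p$, and this core-point belongs to $K$. Its distance from $C$ exceeds $s$, which is again a contradiction.

Since $s\asymp\theta r$, the first inequality follows. The second is Corollary 1. ∎

**Remark 2.** Theorems 2 and 5 both apply, with $\beta=1$, at every regular level $\lambda\in(0,\|f\|_\infty)$ of a compactly supported $C^1$ planar density. With minPts $=4$, the best error of DBSCAN is then between $n^{-1/4+c'}$ and $n^{-c'}$, for an absolute constant $c'>0$.

**Remark 3.** Universality of planar percolation suggests that $w_k(L)=L^{-3/4+o(1)}$ for fixed $k$. We do not prove this. If it is true, Theorems 2 and 5 give the exact rate $n^{-3/(8\beta+6)+o(1)}$.

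## 10. Conclusion

On two-dimensional data, DBSCAN with any fixed minPts recovers level sets and the cluster tree at a polynomial rate. In the plane its error is governed, up to logarithmic factors, by a single percolation quantity. The bounds on this quantity show that DBSCAN is polynomially more accurate than the density estimate it thresholds. They also show that the growth $k=n^{\beta/(\beta+1)-o(1)}$ is necessary for minimax optimality.

Whether constant minPts gives a polynomial rate in intrinsic dimension three or more remains open. Polynomial one-arm decay, which is the input to Lemma 3, has recently been obtained for Bernoulli percolation in these dimensions (arXiv:2612.24674). We do not know how to prove it for the dependent model generated by DBSCAN.

# Appendix

## A. Proof of Crossing Results

*Proof of Lemma 1.* (a) By planar duality, $1-H^*_\mu(L)$ is the probability that an occupied path joins the two long sides of a $3L\times L$ rectangle. A crossing of $[0,3L]\times[0,L]$ contains such a path for $[0,L]\times[0,3L]$. Hence $H\le1-H^*$.

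We use the theorem of Köhler-Schindler & Tassion (2023), which provides an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. Consider any positively associated bond percolation on $\mathbb Z^2$ that is invariant under the symmetries of the lattice. If the long sides of a $6m\times2m$ rectangle are joined inside it with probability $p$, then its short sides are joined with probability at least $\psi(p)$.

Apply this on the lattice $\frac L{2m}\mathbb Z^2$, declaring an edge open when it lies in $O(\omega)$. Almost surely, no two of the discs forming $O(\omega)$ are tangent, and the discs are in general position with respect to the rectangle. So the lattice crossing probabilities converge to the continuum ones as $m\to\infty$. We obtain $H\ge\psi(1-H^*)$. Both versions of (a) follow with
$$c_0=\min\{u_0,\ \psi(u_0),\ 1-\psi^{-1}(1-u_0)\}.$$

(b) Let $u(L)=1-H_\mu(L)$. Cover an $mL\times L$ rectangle by horizontal $3L\times L$ rectangles, with consecutive ones overlapping in a square. Join their crossings by top-to-bottom paths in these squares. This requires at most $m$ events, each failing with probability at most $u(L)$. So the long rectangle fails to be crossed with probability at most $m\,u(L)$.

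A $9L\times3L$ rectangle contains two $9L\times L$ rectangles at distance $L>3$. By independence, $81u(3L)\le(81u(L))^2$. Since $81u_0<e^{-1}$, induction gives $81u(3^jL)\le e^{-2^j}$, and the claim follows. The vacant case is identical. ∎

*Proof of Lemma 2.* Let $\mathcal U$ be the set whose infimum is $\mu_k$, and define $\mathcal U^*$ in the same way from $H^*$. Both sets are open.

They are also disjoint. Otherwise, Lemma 1(b) would give scales $R\le R'<3R$ such that each of the following has probability greater than $1/2$: a horizontal $9R\times R$ rectangle has an occupied crossing, and the concentric vertical $R'\times3R'$ rectangle has a vacant crossing. Two such crossings would intersect.

A core-point near a $12\times4$ rectangle requires $k$ points in a fixed bounded region. By Markov's inequality this has probability $O(\mu/k)$. So $\mu\in\mathcal U^*$ when $\mu/k$ is small. Conversely, a square of side $1/4$ that holds $k$ points is entirely occupied. By Chebyshev's inequality, $\mu\in\mathcal U$ when $\mu/k$ is large. Hence $\mu_k\asymp k$.

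As a boundary point of $\mathcal U$, the value $\mu_k$ belongs to neither set. So $H,H^*\le1-u_0$ at $\mu_k$, and Lemma 1(a) gives the lower bounds. ∎

## B. Proof of Exploration Results

*Proof of Lemma 3.* Suppose that $\mu\le\mu_k$, so that $H^*_\mu(R)\ge c_0$ for all $R\ge4$. The annuli $\mathbb A(R/2,3R/2)$ with $R=10,10^2,\dots$ contain vacant frames independently, each with probability at least $c_0^4$. Therefore, for an absolute $b\in(0,1)$,
$$\mathbb P\big(\text{an occupied path joins }B(0,5)\text{ to distance }s\text{ from }0\big)\lesssim\min\{1,s^{-b}\}.\tag{8}$$

Choose a uniformly random vertical segment spanning the rectangle, and call the closed cells that meet it *active*. Reveal all cells within distance $2$ of an active cell. This determines $O(\omega)$ on the active cells. Next, activate every cell that is reached from the segment by an occupied path lying in both the rectangle and the active cells. Repeat these steps until nothing changes.

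At the end we know every occupied component of the rectangle that meets the segment. This determines $F$, since a crossing must meet the segment.

A cell is revealed only if its center is within $5$ of the segment or of an occupied path starting from the segment. Averaging (8) over the position of the segment bounds the probability of this by $O(L^{-b})$.

If $\mu>\mu_k$, then (8) holds for vacant paths. We explore the vacant set from a random horizontal segment instead. This decides whether a vacant path joins the long sides, which by duality determines $F$. ∎

*Proof of Lemma 4.* The function $F$ depends on $O(L^2)$ cells. Let $N$ be the number of points in them, and let $\delta\lesssim L^{-b}$ be the largest probability that a cell is revealed. Put $D_xF=F(\omega\cup\{x\})-F(\omega)\in\{0,1\}$. Differentiating the Poisson likelihood and using the Mecke formula gives
$$\mu\,\partial_\mu H=\operatorname{Cov}(F,N)=\frac\mu\pi\int\mathbb E\,D_xF\,dx.\tag{9}$$

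The inequality of O'Donnell et al. (2005), in the form for general product spaces used by Duminil-Copin et al. (2019), states that
$$\operatorname{Var}F\le\delta\sum_Q\mathbb P(F\ne F^Q),$$
where $F^Q$ is the value after resampling the cell $Q$. Each summand is twice the expected conditional variance of $F$ given the other cells. The Poincaré inequality for the Poisson process bounds this expected variance by $\frac\mu\pi\int_Q\mathbb E(D_xF)^2dx$. By (9), $H(1-H)\le2\delta\mu\,\partial_\mu H$. This is the left side of (2).

Let $F=\sum_SF_S$ be the Hoeffding decomposition over sets $S$ of cells, and put $W_j=\sum_{|S|=j}\mathbb EF_S^2$. The inequality of Schramm & Steif (2010) is
$$W_j\le j\delta\qquad(j\ge1).\tag{10}$$
Since our coordinates are not bits, we recall its proof. Let $g=\sum_{|S|=j}F_S$. Let $\mathcal A$ be the record of the algorithm's run, and let $J$ be the set of revealed cells. Given $\mathcal A$, the other cells are independent with their original laws. As a function of these cells, $g$ has as its components of order $j$ exactly those $F_S$ with $S\cap J=\emptyset$. Thus
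$$\operatorname{Var}(g\mid\mathcal A)\ge\sum_{|S|=j,\ S\cap J=\emptyset}\mathbb EF_S^2.$$
Taking expectations gives $\mathbb E(\mathbb E[g\mid\mathcal A])^2\le j\delta W_j$. Since $\mathcal A$ determines $F$,
$$W_j=\mathbb E\big[F\,\mathbb E[g\mid\mathcal A]\big]\le\sqrt{j\delta W_j},$$
which proves (10).

The count $N$ is a sum of functions of single cells. So $\operatorname{Cov}(F,N)\le\sqrt{W_1\operatorname{Var}N}\lesssim\sqrt{\delta\mu L^2}$. With (9), this is the right side of (2).

Finally, by Mehler's formula, conditioning on $\omega_0$ multiplies the variance of any function of one cell by at most $1-s$. The cells are thinned independently, so the variables $\mathbb E[F_S\mid\omega_0]$ are orthogonal, with second moments at most $(1-s)^{|S|}\mathbb EF_S^2$. By (10),
$$\operatorname{Var}(\mathbb E[F\mid\omega_0])\le\delta\sum_{j\ge1}j(1-s)^j\le\delta/s^2.$$
This is (3). ∎

## C. Proof of Domination

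*Proof of Lemma 5.* We have $s\ge k^{-1/3}$, $L\le k^{1/b}$ and $k\ge L_0^b$. So for any fixed $c_1$, taking $L_0$ large ensures that $\gamma\le s\le1/2$. We prove the second inclusion, and the first is proved in the same way. Let $T$ be the set of points within distance $1$ of the rectangle. We need two events.

(i) *Every disc of radius $s/4$ centered in $T$ contains a point of $\omega_0$.*

Each such disc contains one of $O(L^2/s^2)$ fixed squares of side $s/8$. Each square is empty with probability at most $\exp(-\Omega(ks^2))\le\exp(-\Omega(k^{1/3}))$. So (i) fails with probability at most $1/(4k)$ when $L_0$ is large.

(ii) *For all $x\in(\omega_0\cup\zeta)\cap T$ and $y\in\omega_0$ with $|x-y|\le s$,*
$$|(\omega_0\cup\zeta_+)\cap B(y,1)|\ge|(\omega_0\cup\zeta)\cap B(x,1)|.$$

For fixed locations $x,y$, write $B_x=B(x,1)$ and $B_y=B(y,1)$. The difference of the two sides is $U-V$, where
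$$U=|\omega_0\cap(B_y\setminus B_x)|+|\zeta_+\cap B_y|,\qquad V=|\omega_0\cap(B_x\setminus B_y)|+|\zeta\cap B_x|.$$
These are independent Poisson variables. The two crescents have the same area, which is $O(s)$. Hence $\mathbb EU-\mathbb EV=\gamma\mu_k$ and $\mathbb EU+\mathbb EV\lesssim sk$. Chernoff's bound gives
$$\mathbb P(U\le V)\le\exp\Big(-\big(\sqrt{\mathbb EU}-\sqrt{\mathbb EV}\big)^2\Big)\le\exp\big(-\Omega(\gamma^2k/s)\big)=k^{-\Omega(c_1^2)}.$$

Inserting $x$ and $y$ into their processes lowers the difference by at most one, since both points lie in $B_x\cap B_y$. So a violation requires $U\le V$. By the Mecke formula, the expected number of violating pairs, including those with $x=y$, is at most $O(k^2L^4)\,k^{-\Omega(c_1^2)}$. This is at most $1/(4k)$ when $c_1$ is large.

Suppose that (i) and (ii) hold. Let $z$ be a point of the rectangle within $1/2$ of a core-point $x$ of $\omega_0\cup\zeta$. Move from $x$ toward $z$ by the distance $\min\{s/2,|x-z|\}$, arriving at a point $p$. Then $|p-z|\le1/2-s/2$. By (i), there is $y\in\omega_0\cap B(p,s/4)$. This point satisfies $|y-x|\le s$ and $|y-z|\le1/2$. By (ii) it is a core-point of $\omega_0\cup\zeta_+$, so $z\in O(\omega_0\cup\zeta_+)$. ∎

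## D. Proof of Local Behavior

*Proof of Lemma 6.* Put $R=3^jL$, so that $\ell=R\varepsilon$. Take $X^\pm$ as in (7), and suppose that $X^-\subseteq X\subseteq X^+$. Project the points in $B(z,30\ell)$ onto the tangent plane, with origin $z$. By (5), projection multiplies intensities by a factor between $1$ and $(1+h)^2$. All planar events below depend only on the disc of radius $25\ell$.

Call a path of $G(k,\varepsilon)$ *escaping* if it starts in $B(z,3\ell)$ and ends at its first vertex outside $B(z,9\ell)$. Joining the projected vertices of such a path gives a polygonal line with steps of length at most $\varepsilon$. This line runs from within $3\ell$ of the origin to beyond $8\ell$.

(a) We have $e^{-\eta}(1+\xi_n)(1+h)^2\le e^{-w_k(L)}$. By adding points, we can therefore enlarge the projection of $X^+$ on the disc to a Poisson process with parameter $\mu_ke^{-w_k(L)}$, in units of $\varepsilon$. By Lemma 1(b), this process has a vacant frame in $\mathbb A(4R,5R)$ with probability at least $1-n^{-5}$.

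Projection does not increase distances, so the vertices of an escaping path project to core-points of this process. Its polygonal line would then be occupied and would meet the vacant frame. Hence there is no escaping path.

(b) Put $\varepsilon_-=(1-2h)\varepsilon$. We have $e^\eta(1-\xi_n)(1-2h)^2\ge e^{w_k(L)}$. We can therefore thin the projection of $X^-$ on the disc to a Poisson process with parameter $\mu_ke^{w_k(L)}$, in units of $\varepsilon_-$. By Lemma 1(b), with probability at least $1-n^{-5}$, this process has an occupied frame in $\mathbb A(4R,5R)$ and an occupied crossing of $[0,20R]\times[0,R]$.

Since $(1+h)\varepsilon_-\le\varepsilon$, the core-points and edges of this process lift to core-points and edges of $G(k,\varepsilon)$. So the centers of the discs that meet the frame lift into a single component $K_z$.

The polygonal line of any escaping path meets the frame. One of its vertices is therefore within $(\varepsilon+\varepsilon_-)/2=(1-h)\varepsilon$ of one of these centers. By (5), the two lifted points are within $\varepsilon$ of each other. So every escaping path lies in $K_z$.

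Finally, the discs that meet the crossing of $[0,20R]\times[0,R]$ give a path of $G(k,\varepsilon)$ from $B(z,2\ell)$ to the complement of $B(z,15\ell)$. This path begins with an escaping path, so it lies in $K_z$. ∎

## E. Proof of Separation and Connectedness

*Proof of Lemma 7.* Write $r=r_{n,k}(\beta')$, and choose $L\ge L_0$ with
$$L\sqrt{k/n}+w_k(L)^{1/\beta'}\le2r.$$
We have $\varepsilon\asymp\sqrt{k/n}$, and $3^j\lesssim(\log n)^{1.6}$ in Lemma 6. Hence $\varepsilon\le\ell\lesssim t(\log n)^{-0.4}$. In particular, $\ell\le t/100$ for large $n$.

Each of $w_k(L)$, $h$ and $\xi_n$ is $o(t^{\beta'})$. For $h$ this uses $\beta'\le2$ when $\tau<\infty$, and for $\xi_n$ it uses the lower bound in Corollary 1. So Lemma 6 applies with $\eta=t^{\beta'}$.

Cover the support of $f$ by $O(\ell^{-2})=O(n)$ balls of radius $\ell/3$ centered on $M$. With probability at least $1-n^{-3}$, the conclusions of Lemma 6 hold at all of their centers.

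For separation, let $x$ be a vertex with $f\le e^{-\eta}\lambda_\varepsilon$ on $B(x,t)\cap M$. Lemma 6(a), applied at a center within $\ell/3$ of $x$, shows that the component of $x$ has diameter at most $18\ell<t$.

For connectedness, consider the balls of the cover that meet the connected set $A^{\oplus2t}$. Their intersection graph is connected. At each of their centers $z$, Lemma 6(b) applies and gives a component $K_z$. If two of the balls intersect, their centers satisfy $|z-z'|\le\ell$. Then $K_z$ meets $B(z',3\ell)$ and leaves $B(z',9\ell)$, so $K_z=K_{z'}$.

All of these components therefore coincide. Call the common component $K_A$. It comes within $3\ell$ of every point of $A^{\oplus2t}$, a set of diameter at least $2t$. So $K_A$ has diameter at least $2t-6\ell\ge t$. Any large component that meets $A$ must meet some $B(z,3\ell)$ and leave $B(z,9\ell)$, and so it equals $K_A$. ∎
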